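# The Trace Criterion for Linear Stochastic Approximation from Ergodic Sample

Claude

*Autonomous unpublished manuscript*

**Summary.** The procedure $x_n=x_{n-1}-\gamma_n(A_nx_{n-1}-y_n)$ is studied in a separable Hilbert space. The $A_n$ form an integrable stationary ergodic sequence of positive operators with injective mean $A$. The gains are nonincreasing and nonsummable, $n^2\gamma_n$ is nondecreasing up to a constant factor, and $\limsup\gamma_n\|A_n\|<2$. For $y_n=A_nx^*$ it is proved that $x_n\to x^*$ a.s. for every such sample with mean $A$ if and only if $A$ has finite trace. If the arithmetic means of the $A_n$ are required to converge in operator norm, the exact condition is that the part of $A$ near zero has finite trace. If, in the latter case, arbitrary centered ergodic noise is admitted, the exact condition is that $A^{-1}$ is bounded and $\gamma_n=O(1/n)$.

## Introduction: Linear Regression

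An unknown element $x^*$ of a real separable Hilbert space $H\ne\{0\}$ is observed through measurements $Y_n=\Xi_nx^*+\text{noise}$, where the $\Xi_n$ are random bounded operators. With $A_n=\Xi_n^*\Xi_n$ and $y_n=\Xi_n^*Y_n$, linear regression leads to the equation

$$Ax=y,\qquad A=\mathbb EA_1,\quad y=\mathbb Ey_1=Ax^*, \tag{1}$$

and to the Robbins–Monro procedure

$$x_n=x_{n-1}-\frac1n(A_nx_{n-1}-y_n). \tag{2}$$

Györfi (1980) showed that (2) needs no mixing assumption. Besides laws of large numbers for $y_n$ and $\|A_n\|^2$, he required that

$$\lim_{n\to\infty}\Big\|\frac1n\sum_{i=1}^nA_i-A\Big\|=0\quad\text{a.s.} \tag{3}$$

and that $A^{-1}$ be bounded. In infinite dimension the last requirement excludes every compact $A$, and with it regression with a scalar response.

We determine the operators $A$ for which ergodicity is enough. Throughout, $A$ is bounded, symmetric, positive and injective, and $P_\delta$ is its spectral projection for the interval $(0,\delta]$.

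**Proposition.** *Consider the stationary ergodic sequences $(A_n,y_n)$ with means (1), where the $A_n$ are symmetric and positive semidefinite and $\mathbb E\|A_1\|+\mathbb E\|y_1\|<\infty$. For each of four classes of them, the table gives the necessary and sufficient condition for (2) to converge to $x^*$ a.s., for every $x_0$ and every sequence in the class.*

| | (3) is required | (3) is not required |
|---|---|---|
| $y_n=A_nx^*$ | $\operatorname{tr}AP_\delta<\infty$ for some $\delta>0$ | $\operatorname{tr}A<\infty$ |
| $y_n$ arbitrary | $A^{-1}$ is bounded | $\dim H<\infty$ |

For example, if $A$ is compact with eigenvalues $i^{-\beta}$, then (2) recovers $x^*$ from all noise-free ergodic samples exactly when $\beta>1$. If $A=I$ and $\dim H=\infty$, then (2) fails for some bounded noise-free ergodic sample.

## Main Result

We consider general deterministic gains:

$$x_n=x_{n-1}-\gamma_n(A_nx_{n-1}-y_n), \tag{4}$$

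$$\gamma_1\ge\gamma_2\ge\dots>0,\qquad \Gamma_n=\sum_{i=1}^n\gamma_i\to\infty,\qquad \lim_{n\to\infty}\gamma_n\|A\|<2. \tag{5}$$

A *sample* is a sequence as in the Proposition for which $\limsup\gamma_n\|A_n\|<2$ a.s. This is automatic if $\gamma_n=O(1/n)$. Measurability and expectation of operators refer to the scalar variables $(A_nu,v)$. A sample is *exact* if $y_n=A_nx^*$. We say that (4) *converges* if $\|x_n-x^*\|\to0$ a.s. for every $x_0$.

The gains are *regular* if for some $c\in(0,1]$

$$n^2\gamma_n\ge c\,m^2\gamma_m\qquad\text{for all }n\ge m. \tag{6}$$

Examples are $\gamma_1n^{-\alpha}$ with $0\le\alpha\le1$, and $1/(n\log(n+1))$.

**Theorem 1.** *Assume (5) and (6).*

*(a) Procedure (4) converges for every exact sample with mean $A$ if and only if $\operatorname{tr}A<\infty$.*

*(b) It converges for every exact sample with mean $A$ that satisfies (3) if and only if*

$$\operatorname{tr}AP_\delta<\infty\quad\text{for some }\delta>0. \tag{7}$$

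*The "only if" parts hold without (6). For any $\eta>0$ the counterexamples can be chosen with $\|A_n\|\le\|A\|+\eta$, and in (b) with $\|A_n-A\|\le\eta$.*

*The "if" parts remain true for $y_n=A_nx^*+v_n$, provided that*

$$\mathbb E(v_n\mid A_1,\dots,A_n,v_1,\dots,v_{n-1})=0,\qquad\sum_n\gamma_n^2\,\mathbb E\|v_n\|^2<\infty. \tag{8}$$

Whether the "if" parts hold without (6) is not settled here.

Fritz (1974), Györfi (1980) and Walk and Zsidó (1989) argue from laws of large numbers alone, and keep the spectrum of $A$ away from zero. Such an argument cannot give Theorem 1, as the Remark below shows. For noninvertible $A$, Ying and Pontil (2008) and Dieuleveut and Bach (2016) treat independent samples. Smale and Zhou (2009) and Roy and Saminger-Platz (2025) treat Markov samples under assumptions of mixing type. Kwapień and Mycielski (2001) study Kaczmarz's method in Hilbert space, in particular along the orbit of a unitary operator.

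Our counterexamples use the fact that many projections onto slowly turning lines rotate a vector with little loss of norm. This device is familiar from Hundal (2004) and Kopecká and Paszkiewicz (2017). Here it has to be realized by a stationary sequence, with both the mean and the gains prescribed.

The second row of the table comes from the following complement.

**Theorem 2.** *Assume (5). Procedure (4) converges for every sample with mean $A$ that satisfies (3) if and only if $A^{-1}$ is bounded and $\sup_n n\gamma_n<\infty$. It converges for every sample with mean $A$ if and only if $\dim H<\infty$ and $\sup_n n\gamma_n<\infty$.*

Theorem 2 is much closer to known results. Its sufficiency part is the averaging argument of Kushner and Clark (1978). The necessity of the bound on $n\gamma_n$ combines the necessity of their noise condition (Wang, Chong and Kulkarni (1996)) with the failure of moving ergodic averages (Bellow, Jones and Rosenblatt (1990)). We give a direct proof.

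## Proofs

We use the following form of the ergodic theorem.

**Ergodic Theorem** (Mourier (1953)). *If $u_n$ is a stationary ergodic sequence in a separable Hilbert space and $\mathbb E\|u_1\|<\infty$, then its arithmetic means converge in norm to $\mathbb Eu_1$ a.s.*

*Proof of Theorem 1, sufficiency.* If $\operatorname{tr}A<\infty$, then $\mathbb E\operatorname{tr}A_1<\infty$, and the Ergodic Theorem in the space of Hilbert–Schmidt operators gives (3). So we may assume (3) and (7). We first prove convergence for an implicit recursion with smoothed gains, and then compare (4) with it.

*Step 1: smoothing the gains.* The function $f(t)=\inf_m(1+t/m^2)/\gamma_m$ is positive, concave and nondecreasing on $[0,\infty)$. By (5) and (6),

$$c/\gamma_n\le f(n^2)\le2/\gamma_n.$$

The increments $\Delta_j=f(j)-f(j-1)$ are nonincreasing. Their limit is zero, for otherwise $\sum\gamma_n<\infty$. Hence $f(t)=f(0)+\sum_j(\Delta_j-\Delta_{j+1})\min(t,j)$ for integer $t$. Put

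$$\psi_n=f(0)+\sum_{j\ge1}c_j(1-e^{-n^2/j}),\qquad c_j=j(\Delta_j-\Delta_{j+1})\ge0. \tag{9}$$

Since $\frac12\min(t,j)\le j(1-e^{-t/j})\le\min(t,j)$, we have $c/2\le\gamma_n\psi_n\le2$. Write

$$R_n=A_n^{1/2},\qquad J_n=(I+A_n/\psi_n)^{-1}.$$

The key estimate is the following.

**Lemma 1.** *Fix $m\ge1$ and put $\Phi_n=J_{m+n}\cdots J_{m+1}J_mR_m$. Then for all $v\in H$ and $N\ge1$*

$$\frac1N\sum_{n=0}^{N-1}\mathbb E\|\Phi_n^*v\|^2\le 3\,(Av,v). \tag{10}$$

We postpone its proof.

*Step 2: $\Phi_n\to0$ strongly a.s.* Fix a unit vector $w$ and let $p_n=\Phi_nw$. Then $\|p_n\|^2\le\psi_m$ and

$$\|p_{n-1}\|^2=\|p_n\|^2+\frac{2(A_{m+n}p_n,p_n)}{\psi_{m+n}}+\|p_n-p_{n-1}\|^2.$$

Thus $\|p_n\|$ is nonincreasing, $p_n-p_{n-1}\to0$, and the numbers $a_n=\mathbb E(A_{m+n}p_n,p_n)$ satisfy $\sum a_n/\psi_{m+n}<\infty$. The weights $1/\psi_{m+n}$ are nonincreasing and nonsummable, so partial summation gives

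$$\liminf_{N\to\infty}\frac1N\sum_{n<N}a_n=0.$$

By (3) and uniform integrability, $\eta_k=\mathbb E\|A-k^{-1}\sum_{i\le k}A_i\|\to0$. For fixed $j$, uniform integrability also gives $\mathbb E\|A_{m+n-j}\|\,\|p_n-p_{n-j}\|\to0$. Therefore, for fixed $k$ and $n\to\infty$,

$$\mathbb E(Ap_n,p_n)\le\frac1k\sum_{j=0}^{k-1}a_{n-j}+\psi_m\eta_k+o(1).$$

As $k$ is arbitrary,

$$\liminf_{N\to\infty}\frac1N\sum_{n<N}\mathbb E(Ap_n,p_n)=0. \tag{11}$$

Now $\|p_n\|^2\le\|P_\delta p_n\|^2+(Ap_n,p_n)/\delta$, and $(p_n,v)^2\le\|\Phi_n^*v\|^2$. Sum (10) over an orthonormal basis of $P_\delta H$ and use (11). This gives

$$\mathbb E\lim_n\|p_n\|^2\le3\operatorname{tr}AP_\delta .$$

By (7) the right side tends to zero with $\delta$. Since $H$ is separable and the $\Phi_n$ are uniformly bounded, a.s. $\Phi_nw\to0$ for all $w$ and all $m$.

*Step 3: arbitrary initial vectors.* The continuous seminorms

$$\rho_m(x)=\lim_n\|J_n\cdots J_mx\|$$

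satisfy $\rho_m(x)=\rho_{m+1}(J_mx)$. By Step 2, $\rho_m$ vanishes on the range of $R_m$. Since $x-J_mx=J_mR_m(R_mx/\psi_m)$, it follows that $\rho_{m+1}(x-J_mx)=0$. Hence $\rho_{m+1}=\rho_m$.

This common seminorm vanishes on the range of every $A_m$. By (3) it vanishes on the range of $A$, which is dense. So a.s.

$$J_n\cdots J_mx\to0\qquad\text{for all }m\text{ and all }x. \tag{12}$$

*Step 4: comparison.* We use an energy inequality of the kind known in adaptive filtering (Hassibi, Sayed and Kailath (1996)). Fix a realization for which (12) holds and $\gamma_n\|A_n\|\le2-\kappa$ for large $n$, with some $\kappa>0$. Let $z_n=(I-\gamma_nA_n)z_{n-1}$ for large $n$. Then eventually

$$\|z_n\|^2\le\|z_{n-1}\|^2-\kappa\gamma_n\|R_nz_{n-1}\|^2,\qquad\|R_nz_n\|\le\|R_nz_{n-1}\|.$$

Hence $b_n=R_nz_n/\psi_n-\gamma_nR_nz_{n-1}$ satisfies $\sum\psi_n\|b_n\|^2<\infty$.

For large $m$ put $d_n=z_n-J_n\cdots J_{m+1}z_m$. Then $d_m=0$ and

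$$(I+A_n/\psi_n)d_n=d_{n-1}+R_nb_n.$$

Take the inner product with $d_n$ and use $(b_n,R_nd_n)\le\|R_nd_n\|^2/\psi_n+\psi_n\|b_n\|^2/4$. This yields

$$\|d_n\|^2\le\|d_{n-1}\|^2+\tfrac12\psi_n\|b_n\|^2 .$$

By (12), $\limsup\|z_n\|^2\le\frac12\sum_{n>m}\psi_n\|b_n\|^2$ for every large $m$, so $z_n\to0$. For an exact sample take $z_n=x_n-x^*$.

Under (8), let $T_n=I-\gamma_nA_n$ if $\gamma_n\|A_n\|\le2$, and $T_n=I$ otherwise. Put $w_m=0$ and $w_n=T_nw_{n-1}+\gamma_nv_n$. The $T_n$ are contractions, so $\|w_n\|^2-\sum_{m<i\le n}\gamma_i^2\|v_i\|^2$ is a supermartingale. Optional stopping gives

$$\mathbb P\Big(\sup_n\|w_n\|>\varepsilon\Big)\le\varepsilon^{-2}\sum_{n>m}\gamma_n^2\,\mathbb E\|v_n\|^2 .$$

For large $n$ the sequence $x_n-x^*-w_n$ obeys the homogeneous recursion, so it tends to zero. Letting $m\to\infty$ completes the proof of sufficiency.

*Proof of Theorem 1, necessity.* We need a finite word of matrices that turns a vector through a right angle, almost regardless of where the recursion enters the word.

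**Lemma 2.** *Assume (5). For each $\varepsilon\in(0,1)$ there is a constant $K(\varepsilon)$ with the following property. For $0<\lambda\le1/\gamma_1$ there are symmetric $2\times2$ matrices $M_1,\dots,M_\ell$ such that $0\le M_t\le\lambda I$, $\Gamma_\ell\le K(\varepsilon)/\lambda$, and*

$$\Big\|(I-\gamma_{\ell-s}M_\ell)\cdots(I-\gamma_1M_{s+1})\binom10-\binom01\Big\|\le\varepsilon \tag{13}$$

*for at least $(1-\varepsilon)\ell$ of the phases $s\in\{0,\dots,\ell-1\}$.*

This lemma is also proved below. We use it to pass the error down an infinite tree of orthonormal vectors. Each vertex chooses a child at random whenever its word is repeated. The repetitions then seldom disturb the child that has received the error.

*Case 1: (7) fails.* A spectral subspace of $A$ of dimension $d\le\infty$ contains $d$ mutually orthogonal nonzero closed invariant subspaces. Apply this to the spectral intervals $(2^{-b-1},2^{-b}]$. We obtain orthogonal invariant subspaces $H_i$, unit vectors $e_i\in H_i$ and numbers $\lambda_i>0$ such that

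$$\lambda_iI\le A\le2\lambda_iI\ \text{ on }H_i,\qquad\sum_{i:\lambda_i\le\delta}\lambda_i=\infty\ \text{ for all }\delta>0. \tag{14}$$

Let $1/\varepsilon$ be a large integer, $\varepsilon_k=2^{-k}\varepsilon$ and $K_k=K(\varepsilon_k)$ for $k\ge0$. Put $N_{-1}=1$. We choose disjoint finite sets of indices $V_0,V_1,\dots$ recursively, as follows.

1. Choose $\mu_k>0$ with $\mu_k\le\min(\varepsilon_k^2,1/\gamma_1)$ and $\mu_k\Gamma_{N_{k-1}}\le\varepsilon_k$.
2. Choose $V_k$ among the unused indices with $\lambda_j\le\mu_k$. The set $V_0$ has one element $i_0$. For $k\ge1$, $V_k$ is a disjoint union of sets of children $C(i)$, $i\in V_{k-1}$, with
$$\Lambda_i=\sum_{j\in C(i)}\lambda_j\ge1+2K_k/\varepsilon_k^2. \tag{15}$$
This is possible by (14).
3. For $i\in V_k$ take the word of Lemma 2 with parameters $\varepsilon_k$ and $\lambda_i/2$, and call its length $\ell_i$. Let $N_k$ be the maximum of $N_{k-1}$ and these lengths.

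For each vertex $i$ define a stationary sequence $M_n^i$. Divide the integers into blocks of length $\ell_i$. Time $1$ has position $s_i+1$ in its block, called the first block, where $s_i$ is uniform on $\{0,\dots,\ell_i-1\}$. Each block receives a fair sign $\pm$ and a label $j\in C(i)$, drawn with probability $\lambda_j/\Lambda_i$. Along the block, $M_n^i$ runs through the word of $i$. It acts in the basis $(e_i,\pm e_j)$ and vanishes on the orthogonal complement. All these choices are independent.

The signs remove the off-diagonal means. Thus $\sum_i\mathbb EM_n^i=\sum_jm_j\,e_j\otimes e_j$, where for $j\in C(i)$

$$0\le m_j\le\frac{\lambda_j}2+\frac{\lambda_i}2\cdot\frac{\lambda_j}{\Lambda_i}\le\lambda_j,$$

and $m_{i_0}\le\lambda_{i_0}/2$. Let $B_i$ equal $A-m_i\,e_i\otimes e_i$ on $H_i$ and zero on its orthogonal complement. Then $B_i\ge0$. Let $B$ be the part of $A$ on the orthogonal complement of all the $H_i$ in the tree. Put

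$$A_n=B+\sum_{k\ge0}\sum_{i\in V_k}\big(M_n^i+\sigma_n^iB_i\big). \tag{16}$$

Here all $i\in V_k$ share one sequence $\sigma_n^i$ of period $N_k/\varepsilon_k$, with an independent uniform phase. It equals $1/\varepsilon_k$ at $N_k$ consecutive places of the period and is zero at the others.

The sequence (16) is stationary and positive, with mean $A$. Different vertices of one level act on orthogonal subspaces, so the sum over $V_k$ has norm at most $\mu_k/2+2\mu_k/\varepsilon_k\le3\varepsilon_k$. Hence $\|A_n-A\|\le6\varepsilon$. Each term of (16) takes finitely many values, and its arithmetic means converge a.s. to its expectation. The series converges uniformly, so (3) holds.

Define a random branch by letting $i_{k+1}$ be the label of the first block of $i_k$. That block ends at time $t_k=\ell_{i_k}-s_{i_k}$. Put $t_{-1}=0$. Consider the following requirements.

(i) The phase $s_{i_k}$ satisfies (13).

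(ii) $\sigma_n^{i_k}=0$ for $1\le n\le N_k$.

(iii) For $k\ge1$ we have $W_k\le\varepsilon_k$, where $W_k$ is the sum of $\gamma_n$ over those $n\in(t_{k-1},\ell_{i_k}]$ at which the current block of $i_{k-1}$ has label $i_k$.

The first two fail with probabilities at most $\varepsilon_k$ and $2\varepsilon_k$. The later labels of a vertex are independent of its first label. Given the phases and $i_0,\dots,i_k$, the expectation of $W_k$ is therefore at most

$$\Gamma_{\ell_{i_k}}\lambda_{i_k}/\Lambda_{i_{k-1}}\le2K_k/\Lambda_{i_{k-1}}\le\varepsilon_k^2 .$$

So (iii) fails with probability at most $\varepsilon_k$. With probability at least $1-8\varepsilon$, all three hold for every $k$. Assume that they do.

Let $z^k_0=e_{i_k}$ and $z^k_n=(I-\gamma_nM_n^{i_k})z^k_{n-1}$ for $n\le t_k$. This path stays in the unit disc of the plane spanned by $e_{i_k}$ and $e_{i_{k+1}}$. It ends within $\varepsilon_k$ of $\pm e_{i_{k+1}}$. Up to time $N_{k-1}$ it moves by at most $\mu_k\Gamma_{N_{k-1}}\le\varepsilon_k$. In particular $t_k>N_{k-1}\ge t_{k-1}$.

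By (ii), the only other terms of (16) that act on this plane during $(t_{k-1},t_k]$ are $M_n^{i_{k+1}}$ and, when its label is $i_k$, $M_n^{i_{k-1}}$. With $W_0=0$ we get

$$\sum_{t_{k-1}<n\le t_k}\gamma_n\|(A_n-M_n^{i_k})z^k_{n-1}\|\le\mu_{k+1}\Gamma_{N_k}+W_k\le2\varepsilon_k. \tag{17}$$

Thus one passes from $e_{i_k}$ at time $t_{k-1}$ to $\pm e_{i_{k+1}}$ at time $t_k$ by the homogeneous recursion, with inserted errors of total norm at most $4\varepsilon_k$.

By (5) and the bound on $\|A_n\|$, all products of consecutive factors $I-\gamma_nA_n$ have norm at most a constant $C_0$, the same for all small $\varepsilon$. Take $y_n=A_nx^*$ and $x_0=x^*+e_{i_0}$. Then $x_{t_k}-x^*$ lies within $8\varepsilon C_0$ of $\pm e_{i_{k+1}}$ for every $k$. For small $\varepsilon$, therefore, $x_n\not\to x^*$ with positive probability.

Finally, decompose the law of $(A_n)$ into ergodic components. Almost every component inherits the norm bounds and the convergence of the arithmetic means to $A$, and so has mean $A$. For some such component the failure has positive probability. This proves necessity in (b), and also in (a) when (7) fails.

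*Case 2: (7) holds, but $\operatorname{tr}A=\infty$.* For some $\delta>0$ the spectral subspace for $(\delta,\infty)$ is now infinite dimensional. Take infinitely many orthogonal invariant subspaces $H_i$ inside it. Repeat the construction with three changes.

First, require also $\mu_k\le\delta$, and *define* $\lambda_i=\mu_k$ for $i\in V_k$. Use the same word for all vertices of a level. Then $N_k$ is known before $V_k$ is chosen, and the sets of children may be as large as we like.

Second, let all the $\sigma_n^i$ be independent, equal to $0$ with probability $\varepsilon$ and to $1/(1-\varepsilon)$ otherwise.

Third, call $j\in C(i)\subset V_k$ *available* for a block of $i$ if $\sigma^j$ vanishes at the $2N_k$ consecutive times beginning with the start of that block. Choose the label uniformly among the available children, or uniformly in $C(i)$ if there are none. Make these choices independently, given the phases and the $\sigma$'s.

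By symmetry each label is uniform on $C(i)$, whatever the phase. Hence (16) is again stationary and positive with mean $A$, and $\|A_n\|\le\|A\|/(1-\varepsilon)+\varepsilon$. Given the phase, the labels of one vertex are finitely dependent. So each term of (16) still obeys the strong law, and the arithmetic means of $A_n$ converge strongly to $A$ a.s.

The number $Z$ of children available for a block is binomial with parameters $|C(i)|$ and $\varepsilon^{2N_k}$. For $k\ge1$, requirement (ii) holds if the first block of $i_{k-1}$ has an available child. A given later block repeats the first label with probability at most $\mathbb E[1/\max(1,Z)]$. This number and $\mathbb P(Z=0)$ tend to zero as $|C(i)|\to\infty$. The variables involved are independent of the event $\{i_{k-1}=i\}$. Large sets of children therefore give the same probability bounds as before for (i), for (iii), and for (ii) with $k\ge1$.

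Requirement (ii) for $k=0$ has probability $\varepsilon^{N_0}>0$ and is independent of all the others. The rest of Case 1 applies without change. ∎

*Remark.* Stationarity is essential for sufficiency. Suppose that $A^{-1}$ is unbounded. Take one word on each level, with $\mu_k$ and $N_k$ as in Case 2, and orthonormal vectors $e_k$ with $\|Ae_k\|\Gamma_{N_k}\le\varepsilon_k$. Run the $k$-th word once, from time $1$ and from a phase satisfying (13), in the plane $(e_k,e_{k+1})$. Let $A_n$ be the sum of $A$ and these terms. The estimate (17) then holds with the bound $3\varepsilon_k$. Hence $x_n\not\to x^*$ for $x_0=x^*+e_0$ and $y_n=A_nx^*$, although $\|A_n-A\|\to0$.

*Proof of Lemma 1.* Replacing $A_n$ by zero when $\|A_n\|>k$ preserves stationarity and does not increase the mean. By Fatou's lemma we may therefore assume that the $A_n$ are uniformly bounded and that the sum in (9) is finite. For $n\ge0$,

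$$\psi_{m+n}=\psi_m+\sum_jc_je^{-m^2/j}\big(1-e^{-n^2/j}e^{-2mn/j}\big).$$

The function $e^{-t^2/j}e^{-2m|t|/j}$ is the product of a Gaussian and a Cauchy characteristic function. So there is a finite positive measure $\nu$ with

$$\psi_{m+n}=\psi_m+\int(1-e^{in\theta})\,\nu(d\theta),\qquad n\ge0. \tag{18}$$

Extend the sequence to all integer times, and let $T$ be the shift, $A_{n+1}=A_n\circ T$. Let $\mathcal H$ be the complexification of $L^2(\Omega;H)$, with inner product $\langle\cdot,\cdot\rangle$. On $\mathcal H$, the operator $Uh=h\circ T^{-1}$ is unitary. Multiplication by $R_m$ is a bounded selfadjoint operator, which we call $R$.

For $u\in\mathcal H$ put $X_{-1}=0$ and

$$X_n=U^n(\Phi_nu),\qquad g_n=1_{\{n=0\}}u-RX_n/\psi_{m+n}.$$

The definition of $\Phi_n$ gives $X_n=UX_{n-1}+Rg_n$. Both sequences are bounded, so $X(z)=\sum X_nz^n$ and $G(z)=\sum g_nz^n$ converge for $|z|<1$. Using (18), we obtain

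$$(I-zU)X(z)=RG(z), \tag{19}$$

$$\psi_mG(z)+\int\big(G(z)-G(ze^{i\theta})\big)\,\nu(d\theta)+RX(z)=\psi_mu. \tag{20}$$

Choose $z$ where $\|G\|$ is largest on the circle $|z|=r<1$. Take the real part of the inner product of (20) with $G(z)$. The integral contributes a nonnegative amount, by the choice of $z$. So does the third term, since by (19)

$$\operatorname{Re}\langle RX,G\rangle=\operatorname{Re}\langle X,(I-zU)X\rangle\ge0.$$

It follows that $\|G(z)\|\le\|u\|$ throughout the open unit disc.

A constant vector $v$ satisfies $Uv=v$ and $\|Rv\|^2=(Av,v)$ in $\mathcal H$. By (19),

$$\Big|\Big\langle u,\sum_n\bar z^n\Phi_n^*v\Big\rangle\Big|=|\langle X(z),v\rangle|=\frac{|\langle G(z),Rv\rangle|}{|1-z|}\le\frac{\|u\|\,(Av,v)^{1/2}}{|1-z|}.$$

Take the supremum over $\|u\|\le1$, square, and average over $|z|=r$. Parseval's identity gives

$$\sum_{n\ge0}r^{2n}\,\mathbb E\|\Phi_n^*v\|^2\le\frac{(Av,v)}{1-r^2}.$$

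For $r^2=1-1/N$ and $n<N$ we have $r^{2n}\ge1/3$, and (10) follows. ∎

*Proof of Lemma 2.* Choose powers of two $L$ and $q$, and then a number $b\ge2q$, such that

$$\frac2L+Le^{-L}\le\frac\varepsilon2,\qquad\frac{2L+1}q\le\varepsilon,\qquad\frac{4qL^3+2q^2L^2}b\le\frac\varepsilon2 .$$

Put $D=qL^2/\lambda$ and $K=qL^2(q+2Lb^L)$. Let

$$f_m=\Big(\cos\frac{m\pi}{2L},\ \sin\frac{m\pi}{2L}\Big),\qquad0\le m\le L,$$

and let $Q_m$ be the projection onto the line orthogonal to $f_m$.

Call a product of factors $I-\beta_nQ_m$ an *$m$-th turn* if $0\le\beta_n\le1$ and $\sum\beta_n\ge L$. Such a product is within $e^{-L}$ of $I-Q_m$. It therefore maps $f_{m-1}$ to within $e^{-L}+2/L^2$ of $f_m$. Turns $1,\dots,L$ in succession map $f_0$ to within $\varepsilon/2$ of $f_L$.

*Large gains.* Suppose that some power of two $\ell$ satisfies $\Gamma_\ell\le K/\lambda$ and $\ell\gamma_\ell>D$. Then $\ell>qL^2$. Divide the last $\ell/q$ positions of the word into $L$ equal runs. Put $M_t=\lambda Q_m$ on the $m$-th run and $M_t=0$ elsewhere. If $s\le\ell-\ell/q$, each run is a turn, because $\lambda\gamma_\ell\,\ell/(qL)\ge L$. This gives (13).

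*Small gains.* Otherwise every power of two $n$ with $\Gamma_n\le K/\lambda$ satisfies $n\gamma_n\le D$, and so

$$\Gamma_{jn}-\Gamma_n\le(j-1)D,\qquad j=1,2,\dots \tag{21}$$

Put $d_m=b^{L+1-m}D$ for $1\le m\le L$. Let $n_0=1$, and let $n_m$ be the least power of two with $\Gamma_{n_m}-\Gamma_{n_{m-1}}\ge d_m$. Set $\ell=qn_L$. Since $\gamma_1\le D$, induction with (21) gives

$$\Gamma_{n_m}-\Gamma_{n_{m-1}}\le d_m+D\le2d_m,\qquad\Gamma_\ell\le(q+2Lb^L)D=K/\lambda .$$

Let $\chi_m(t)$ have period $qn_{m-1}$. It equals $1$ at $n_{m-1}$ consecutive places of the period and $0$ at the others. Define

$$M_t=\sum_{m=1}^L\frac{2qL}{d_m}\,\chi_m(t)\,Q_m .$$

Then $\|M_t\|\le2\lambda/b\le\lambda$. All the periods divide $\ell$. Hence, except for a fraction at most $(2L+1)/q$ of the phases $s$, we have $\ell-s\ge n_L$ and

$$\chi_m(s+n)=0\qquad\text{for }1\le n\le n_{m-1},\ 1\le m\le L.$$

Fix such a phase, and consider the times $n_{m-1}<n\le n_m$. The terms of $M_{s+n}$ with index above $m$ vanish there. The gains are nonincreasing, so the sum of $\gamma_n\chi_m(s+n)$ over one period is at least $1/q$ times the sum of $\gamma_n$ over the next. By (21),

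$$\sum_{n_{m-1}<n\le n_m}\gamma_n\chi_m(s+n)\ge\frac{\Gamma_{n_m}-\Gamma_{(q+1)n_{m-1}}}q\ge\frac{d_m-qD}q\ge\frac{d_m}{2q}.$$

Thus the terms with index $m$ alone would form an $m$-th turn. The terms with lower index, multiplied by the gains, have total norm at most $4qL^2/b$ on this interval. The times $n=1$ and $n>n_L$ contribute total norm at most $(2\lambda/b)qD=2q^2L^2/b$.

All factors are contractions. Deleting these additional terms therefore changes the product by at most $(4qL^3+2q^2L^2)/b\le\varepsilon/2$. This proves (13). ∎

*Proof of Theorem 2.* Write $v_n=y_n-A_nx^*$.

Suppose that (3) holds, $A\ge aI$ with $a>0$, and $n\gamma_n\le C$. If $\|\sum_{i\le n}u_i\|\le\eta n$ for $n\ge m$, partial summation gives

$$\Big\|\sum_{m<n\le m'}\gamma_nu_n\Big\|\le\eta\,(\Gamma_{m'}-\Gamma_m+2C).$$

Apply this to $A_n-A$, to $v_n$, and to $\|A_n\|-\beta$, where $\beta=\mathbb E\|A_1\|$. Divide time into consecutive windows $(m,m']$ with $\Gamma_{m'}-\Gamma_m\to h>0$. On these windows,

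$$\sum\gamma_nA_n=hA+o(1),\qquad\sum\gamma_n\|A_n\|=\beta h+o(1),$$

and the partial sums $S_n=\sum_{m<i\le n}\gamma_iv_i$ are uniformly $o(1)$.

The product of the $I-\gamma_nA_n$ over a window differs from $I-hA$ by at most $e^{\beta h}-1-\beta h+o(1)$. For small $h$ its norm is eventually at most $1-ah/2$. The vectors $z_n=x_n-x^*-S_n$ satisfy $z_n=(I-\gamma_nA_n)z_{n-1}-\gamma_nA_nS_{n-1}$. Therefore

$$\|x_{m'}-x^*\|\le(1-ah/2)\|x_m-x^*\|+o(1).$$

Inside the window, $\|x_n-x^*\|\le e^{\beta h+o(1)}\|x_m-x^*\|+o(1)$. Hence $x_n\to x^*$.

For necessity take $A_n=A$. Suppose first that $A^{-1}$ is unbounded. Choose $N_k$ with $\Gamma_{N_k}\ge4^k$. Choose unit vectors $e_k$ in disjoint spectral subspaces on which $\Gamma_{N_k}A\le\frac12I$. Let

$$v_n=\sum_{k\ge1}2^{-k}\sigma_n^ke_k,$$

where the $\sigma^k$ are independent stationary Markov chains on $\{-1,1\}$ that change sign with probability $2^{-k}/N_k$. This noise is bounded, centered and ergodic. Almost surely $\sigma^k$ is constant on $[1,N_k]$ for all large $k$. Then

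$$|(x_{N_k}-x^*,e_k)|\ge2^{-k-1}\Gamma_{N_k}-\|x_0-x^*\|\to\infty .$$

Suppose next that $n\gamma_n$ is unbounded. Choose $n_k$ such that $l_k=\lceil1/\gamma_{n_k}\rceil$ satisfies $n_k\ge4^kl_k$. For each $k\ge1$, give each integer a mark of type $k$ with probability $2^{-k-1}/l_k$, all independently. Put $\chi_n=1$ if for some $k$ the interval $(n-l_k,n]$ contains a mark of type $k$, and $\chi_n=0$ otherwise. This sequence is ergodic, with mean $p\le1/2$. Let $v_n=(\chi_n-p)u$ for a unit vector $u$.

By the Borel–Cantelli lemma, a.s. for all large $k$ there is a mark of type $k$ in $(n_k/2,n_k-l_k]$. So there are arbitrarily late intervals $(m,m']$ with $\Gamma_{m'}-\Gamma_m\ge1$ on which $v_n=(1-p)u$. But

$$\sum_{m<n\le m'}\gamma_nv_n=x_{m'}-x_m+\sum_{m<n\le m'}\gamma_nA(x_{n-1}-x^*).$$

If $x_n\to x^*$, the right side would be $o(\Gamma_{m'}-\Gamma_m)$, a contradiction. This proves the first assertion.

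In finite dimension (3) is automatic and $A^{-1}$ is bounded. Conversely, convergence for all samples makes $A^{-1}$ bounded by the first assertion. It also makes $\operatorname{tr}A$ finite, by the necessity part of Theorem 1(a). Together these force $\dim H<\infty$, which proves the second assertion. ∎

The Proposition is the case $\gamma_n=1/n$ of Theorems 1 and 2.
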